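# A Short Proof of Convergence for Greedy and Best-Case Policies in Sequential Bilevel Linear Programming

Claude

*Autonomous unpublished manuscript*

We study a Leader who repeatedly faces a Follower with a fixed but unknown linear objective. The Follower responds optimally and breaks ties in the Leader's favor. Borrero, Prokopyev and Sauré showed that their Greedy and Best-Case policies, run with the full update, converge to a full-information solution. Their bound on the convergence time is the number $N$ of distinct feasible regions that the Leader can impose on the Follower. We give a short proof of this convergence theorem: the Leader's forecast errors form a triangular matrix with positive diagonal, and each column is determined by one such region. The proof also settles the constant. An optimal action is played by period $N$, and only optimal actions are played from period $N+1$ on. No deterministic policy can guarantee $N$ in the second statement, so the original bound needs one more period if it is read in that sense. Finally, the rows of the same matrix show that convergence takes finitely many periods even when $N$ is infinite.

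## 1. Introduction

**Motivation.** In many interdiction problems a Leader acts repeatedly against a Follower whose costs she can learn only from his reactions. Borrero et al. (2019) and Yang et al. (2021) study the max-min case, in which the Leader gains what the Follower pays. Borrero et al. (2022), henceforth BPS, allow the two objectives to differ. They propose *Greedy and Best-Case* policies, which act as if the Follower's costs were the most favorable ones not yet ruled out.

The main result of BPS, their Theorem 2, concerns these policies under the *full update*, which discards every cost vector that contradicts the observed objective values. It bounds the time needed to reach a full-information solution by the number $N$ of distinct lower-level feasible regions. Its proof combines an optimality certificate (their Theorem 1), an analysis of the Follower's actual and anticipated responses when a region recurs (their Lemma 2), and a counting step left to the reader. We know of no later proof.

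The underlying principle is familiar in online learning: an optimistic learner either does well or refutes her current hypothesis. Sunehag and Hutter (2012) use it for finite classes of deterministic environments. Wen and Van Roy (2017) use it to bound the number of suboptimal episodes in a deterministic system by the eluder dimension of Russo and Van Roy (2013). The triangular pattern used below is the one that defines this dimension. Li et al. (2022) discuss bounds on it by the number of actions, by the number of hypotheses, and by linear independence. We take these ideas from that literature, but invoke none of its theorems.

**Research goal.** We seek a direct proof of the convergence theorem for the general model of BPS, with any tie-breaking by the Leader and any of their three types of feedback.

**Contribution.** First, we prove the theorem by inspecting one matrix (Theorem 1). The argument needs no auxiliary lemma and no comparison of the Follower's responses.

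Second, we determine the correct constant. The definition of time stability in BPS has two readings. Its displayed formula, taken literally, gives the first period with an optimal action, and for this reading we prove the bound $N$. The accompanying text describes the period from which all actions are optimal. For this reading, which is evidently the intended one, the bound $N$ is false (Example 1). We prove the bound $N+1$ and show that no deterministic policy has a better worst-case guarantee for any $N\ge2$ (Proposition 1).

Third, the same matrix gives finite convergence under the full update when $N$ is infinite, as is typical with continuous decisions (Theorem 2). It also covers the approximate policies of BPS (Corollary 1).

**Structure of the paper.** Section 2 recalls the model, Section 3 presents the results, and Section 4 concludes. Appendix A contains the proofs. References to statements in BPS follow the authors' manuscript, in which periods are numbered from 1.

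## 2. Problem Formulation

**The Follower's response.** In period $t=1,2,\dots$ the Leader picks an action $x^t$ from a mixed-integer linear set $X$. The Follower then chooses levels for a finite set $A$ of activities. For an action $x$ and a cost vector $\hat{\boldsymbol c}$, let

$$Y(x):=\{y\in\mathbb R^{|A|}_+:\boldsymbol Fy+\boldsymbol Lx\le \boldsymbol f\},\qquad Z(x;\hat{\boldsymbol c}):=\arg\min\{\hat{\boldsymbol c}^\top y:y\in Y(x)\},$$

and let $z(x;\hat{\boldsymbol c})$ be the minimum value. The true cost vector $\boldsymbol c$ does not change over time, and the Follower selects some $y^t\in Z(x^t;\boldsymbol c)$.

**The Leader's decision.** The Leader earns $\boldsymbol b^\top x^t+\boldsymbol d^\top y^t$, and the Follower breaks ties in her favor. Her profit from $x$ under $\hat{\boldsymbol c}$ is therefore

$$w(x;\hat{\boldsymbol c}):=\boldsymbol b^\top x+v(x;\hat{\boldsymbol c}),\qquad v(x;\hat{\boldsymbol c}):=\max\{\boldsymbol d^\top y:y\in Z(x;\hat{\boldsymbol c})\}.$$

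An action is *optimal* if it attains the full-information value $w^*:=\max_{x\in X}w(x;\boldsymbol c)$. As in BPS, the minima and maxima that define the model and the policies are taken to exist.

By definition, $v(x;\hat{\boldsymbol c})$ depends on $x$ only through the region $Y(x)$. We write

$$N:=|\{Y(x):x\in X\}|,$$

which is the number of equivalence classes $|\{[x]:x\in X\}|$ in BPS.

**Information and feedback.** The Leader knows all the data except $\boldsymbol c$, and she knows a polyhedron $\mathcal U^1$ that contains $\boldsymbol c$. *Standard* feedback reveals $z(x^t;\boldsymbol c)$ and $w(x^t;\boldsymbol c)$. *Response-Perfect* feedback also reveals $y^t$. *Value-Perfect* feedback instead adds the costs of the activities with $y^t_a>0$. A policy is a deterministic rule that maps past actions and feedback to the next action.

### 2.1. Time Stability

For a given policy and true cost vector, define

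$$\sigma:=\inf\{t:x^t\text{ is optimal}\},\qquad \tau:=\inf\{t:x^s\text{ is optimal for all }s\ge t\}.$$

The formula in Section 2.1 of BPS quantifies over $s\ge t$ but tests only the action of period $t$. It thus defines $\sigma$, while their text describes $\tau$. We bound both. The policies below make no use of the horizon, so we let them run indefinitely. A finite horizon only truncates the run.

### 2.2. The Full Update

The full update sets $\mathcal U^{t+1}=\mathcal U^t\cap\mathcal F^t$, where $\hat{\boldsymbol c}\in\mathcal F^t$ if and only if some $y\in Z(x^t;\hat{\boldsymbol c})$ satisfies

$$\hat{\boldsymbol c}^\top y=z(x^t;\boldsymbol c),\qquad \boldsymbol b^\top x^t+\boldsymbol d^\top y=w(x^t;\boldsymbol c),\qquad \boldsymbol d^\top y=v(x^t;\hat{\boldsymbol c}).$$

The true vector passes this test with $y=y^t$, and the last two equations give $w(x^t;\hat{\boldsymbol c})=w(x^t;\boldsymbol c)$. Hence, for every $t$,

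$$\boldsymbol c\in\mathcal U^t,\qquad\text{and}\qquad w(x^s;\hat{\boldsymbol c})=w(x^s;\boldsymbol c)\ \text{ for all }\hat{\boldsymbol c}\in\mathcal U^t,\ s<t.\tag{1}$$

With the two richer types of feedback, the Leader also intersects $\mathcal U^{t+1}$ with a further set containing $\boldsymbol c$. This preserves (1), which is the only property of the update that our upper bounds use.

## 3. Greedy and Best-Case Policies

### 3.1. Definitions

The Leader's best-case forecast, her best observed profit, and the first period in which the latter reaches the former are

$$w_E(\mathcal U^t):=\max_{x\in X,\ \hat{\boldsymbol c}\in\mathcal U^t}w(x;\hat{\boldsymbol c}),\qquad \bar w^t:=\max_{s\le t}w(x^s;\boldsymbol c),\qquad \xi:=\inf\{t:\bar w^t\ge w_E(\mathcal U^t)\}.$$

**Definition 1 (BPS).** A policy belongs to $\Psi$ if in each period $t\le\xi$ it selects a pair $(x^t,\boldsymbol c^t)\in X\times\mathcal U^t$ with $w(x^t;\boldsymbol c^t)=w_E(\mathcal U^t)$, and after period $\xi$ it repeats an action that earned $\bar w^\xi$.

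BPS maximize over triples $(x,y,\hat{\boldsymbol c})$ with $y\in Z(x;\hat{\boldsymbol c})$. Maximizing over $y$ first gives the form above.

### 3.2. Convergence of Policies in $\Psi$

**Theorem 1.** *Suppose that a policy in $\Psi$ is run with the full update. Then:*

*(i) $w(x^t;\boldsymbol c)\le w^*\le w_E(\mathcal U^t)$ for all $t$, and every action after period $\xi$ is optimal.*

*If $N$ is finite, then also:*

*(ii) $\xi\le N+1$ and $\tau\le N+1$;*

*(iii) at most $N-1$ periods have a suboptimal action, and hence $\sigma\le N$.*

Part (i) is the certificate of BPS, and we keep their short argument for it. For convergence, let $E_{rs}$ be the error that the guess $\boldsymbol c^r$ makes about the profit of the action $x^s$. Until the policy has converged, these errors have the pattern

$$E=\begin{pmatrix}+&*&\cdots&*\\0&+&\cdots&*\\\vdots&&\ddots&\vdots\\0&0&\cdots&+\end{pmatrix},$$

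because each guess is exact about the past and too hopeful about the present. The columns are therefore distinct. Since column $s$ is determined by $Y(x^s)$, there are at most $N$ of them.

**Remark 1.** This observation replaces Lemma 2 of BPS and the count that follows it. That lemma equates the Follower's responses to two equivalent actions and bounds the value of the anticipated response from below by best-case optimality. It then obtains the reverse bound by applying the update to the lower-level optimal set. None of these steps is needed here. Parts (i) and (ii) use the optimality of $(x^t,\boldsymbol c^t)$ only to ensure that its forecast is at least $w^*$. ■

The next example shows that $N+1$ cannot be replaced by $N$ in part (ii). After trying the last region, the Leader may need one more period to return to the best one.

**Example 1.** Let $n\ge2$, let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$, and take

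$$X=\{e_1,\dots,e_n\},\quad Y(x)=\{y:0\le y\le x\},\quad \boldsymbol b=e_1,\quad \boldsymbol d=2\cdot\mathbf 1,\quad \mathcal U^1=[-1,1]^n.$$

Here $N=n$. Under $\hat{\boldsymbol c}$, the Follower answers $e_i$ with $y=e_i$ if $\hat c_i\le0$, and with $y=0$ otherwise. The Leader's profit is $b_i+2$ in the first case and $b_i$ in the second.

Let $\boldsymbol c=\mathbf 1$, so that $e_1$ is the only optimal action. Under each type of feedback, playing $e_i$ teaches the Leader exactly that $c_i>0$. Every policy in $\Psi$ first plays $e_1$, forecasting 3 and earning 1. In periods $2,\dots,n$ it plays the untried actions, each time forecasting 2 and earning 0. It returns to $e_1$ in period $n+1$. Thus $\xi=\tau=N+1$, and exactly $N-1$ periods have a suboptimal action. ■

BPS ask whether their bound is tight and whether other policies could do better. For worst-case guarantees in terms of $N$, the next result answers both questions.

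**Proposition 1.** *In the setting of Example 1, under any of the three types of feedback, every deterministic policy has $\tau\ge N+1$ for some $\boldsymbol c\in\mathcal U^1$.*

### 3.3. Infinitely Many Feasible Regions

Theorem 1 counts the columns of $E$. We can also use its rows. Let $K$ be the number of distinct functions $v(\cdot\,;\hat{\boldsymbol c})$ on $X$ as $\hat{\boldsymbol c}$ ranges over $\mathcal U^1$, and let

$$\rho:=\dim\operatorname{span}\{v(\cdot\,;\hat{\boldsymbol c})-v(\cdot\,;\boldsymbol c):\hat{\boldsymbol c}\in\mathcal U^1\}.$$

**Theorem 2.** *Suppose that a policy in $\Psi$ is run with the full update, and let $m$ be the number of rows of $\boldsymbol F$. Whether or not $N$ is finite,*

$$\max\{\xi,\tau\}\le\rho+1\le\min\{N+1,K\}\qquad\text{and}\qquad K\le 2^{2^{m+|A|}}.$$

The estimate of $K$ is crude, and we use it only to establish finiteness. The idea of grouping cost vectors that have the same optimal solutions for every right-hand side is classical; see Sturmfels and Thomas (1997).

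**Example 2.** Replace $X$ by $[0,1]^n$ in Example 1, so that $N$ is infinite. Each function $v(x;\hat{\boldsymbol c})=2\sum_{i:\hat c_i\le0}x_i$ is linear in $x$. Hence $\rho\le n$ and $\tau\le n+1$. ■

### 3.4. $\alpha$-optimal Policies

For $\alpha\ge1$, BPS also consider a class $\Psi_\alpha$ of approximate policies. Write $p^t:=\max_{\hat{\boldsymbol c}\in\mathcal U^t}w(x^t;\hat{\boldsymbol c})$ and $\xi_\alpha:=\inf\{t:\bar w^t\ge p^t\}$. In each period $t\le\xi_\alpha$, such a policy picks an action with $\alpha p^t\ge w_E(\mathcal U^t)$. Afterwards it repeats its best observed action. The same proof gives Corollary 1 of BPS, with the same one-period correction.

**Corollary 1.** *If a policy in $\Psi_\alpha$ is run with the full update, then $\alpha\,w(x^t;\boldsymbol c)\ge w^*$ for all $t\ge\rho+1$, and in particular for all $t\ge N+1$.*

## 4. Concluding Remarks

Convergence of Greedy and Best-Case policies rests on two facts: the true cost vector is never discarded, and every surviving vector reproduces the past profits. With the stopping rule, they make the matrix of forecast errors triangular with positive diagonal. Its columns give the bound in terms of $N$, and its rows give finite convergence when $N$ is infinite.

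Our results do not cover the weaker Cvx and NCvx updates of BPS, which can violate (1) and under which the policies can stall. Also, our lower bound has $N=|A|$. It does not determine how time stability grows with instance size in structured problems such as asymmetric shortest path interdiction. Estimating $\rho$ for such problems is a natural next step.

## Appendix A: Proofs of the Formal Results

**Proof of Theorem 1.** (i) The two inequalities hold because $x^t\in X$ and $\boldsymbol c\in\mathcal U^t$. The action repeated after period $\xi$ earns $\bar w^\xi\ge w_E(\mathcal U^\xi)\ge w^*$.

(ii) Suppose that $t<\xi$ or that $x^t$ is suboptimal. We must show that $t\le N$. By (i) we have $t\le\xi$, so we may define

$$E_{rs}:=w(x^s;\boldsymbol c^r)-w(x^s;\boldsymbol c)=v(x^s;\boldsymbol c^r)-v(x^s;\boldsymbol c),\qquad 1\le r,s\le t.\tag{A-1}$$

By (1), $E_{rs}=0$ for $s<r$. Next, $E_{ss}=w_E(\mathcal U^s)-w(x^s;\boldsymbol c)$ is positive. For $s<\xi$ this follows from the definition of $\xi$. For $s=t=\xi$ it follows from (i), since $x^t$ is then suboptimal. Thus $E$ is triangular with positive diagonal, and its columns are distinct. By the last expression in (A-1), equal regions give equal columns. Hence $Y(x^1),\dots,Y(x^t)$ are distinct, and $t\le N$.

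(iii) We have just seen that periods with suboptimal actions have distinct regions. Fix an optimal action $x^*$. None of those regions is $Y(x^*)$, because $Y(x^s)=Y(x^*)$ with $s\le\xi$ implies

$$w(x^s;\boldsymbol c)-w^*=\boldsymbol b^\top(x^s-x^*)=w(x^s;\boldsymbol c^s)-w(x^*;\boldsymbol c^s)\ge0$$

by Definition 1. So there are at most $N-1$ such periods. ■

**Proof of Proposition 1.** It suffices to find two cost vectors that lead to the same action $x^n$ but have no optimal action in common. The feedback from $e_i$ depends on $\boldsymbol c$ only through $c_i$. Consider the first $n-1$ actions of the policy under $\boldsymbol c=\mathbf 1$.

Suppose that they omit some $e_i$ with $i\ge2$. Then $\mathbf 1$ and $\mathbf 1-2e_i$ lead to the same $x^n$. Their unique optimal actions are $e_1$ and $e_i$, respectively.

Otherwise these actions are $e_2,\dots,e_n$ in some order, say with $x^{n-1}=e_j$. They are unchanged under $\mathbf 1-2e_j$, because $e_j$ is not played before period $n-1$. Since they omit $e_1$, the vectors $\mathbf 1-2e_j$ and $\mathbf 1-2e_j-2e_1$ lead to the same $x^n$. Their unique optimal actions are $e_j$ and $e_1$, respectively. ■

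**Proof of Theorem 2.** Suppose that $t<\xi$ or that $x^t$ is suboptimal. We showed, without using the finiteness of $N$, that the matrix (A-1) is triangular with positive diagonal. Its row $r$ lists values of the function $v(\cdot\,;\boldsymbol c^r)-v(\cdot\,;\boldsymbol c)$. These $t$ functions are therefore linearly independent. Hence $t\le\rho$, and $\max\{\xi,\tau\}\le\rho+1$.

The functions in the definition of $\rho$ depend on $x$ only through $Y(x)$, so $\rho\le N$. There are $K$ of them and one is zero, so $\rho\le K-1$.

To bound $K$, write $Y(x)=\{y:\boldsymbol Gy\le g(x)\}$, where $\boldsymbol G$ stacks $\boldsymbol F$ on minus the identity matrix. By linear programming duality and complementary slackness (Schrijver 1986, Chapter 7), a point $y\in Y(x)$ lies in $Z(x;\hat{\boldsymbol c})$ if and only if $-\hat{\boldsymbol c}$ is a nonnegative combination of the rows of $\boldsymbol G$ that are tight at $y$. Subsets of the rows generate at most $2^{m+|A|}$ cones, and this family of cones does not depend on $x$. If $-\hat{\boldsymbol c}$ and $-\hat{\boldsymbol c}'$ belong to exactly the same cones, then $Z(x;\hat{\boldsymbol c})=Z(x;\hat{\boldsymbol c}')$ for every $x$, and so $v(\cdot\,;\hat{\boldsymbol c})=v(\cdot\,;\hat{\boldsymbol c}')$. Therefore $K\le2^{2^{m+|A|}}$. ■

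**Proof of Corollary 1.** For $s\le\xi_\alpha$, choose $\boldsymbol c^s\in\mathcal U^s$ with $w(x^s;\boldsymbol c^s)=p^s$. Since $\boldsymbol c\in\mathcal U^s$, we have $p^s\ge w^*/\alpha$. In particular, every action after period $\xi_\alpha$ earns at least $w^*/\alpha$.

If $w(x^t;\boldsymbol c)<w^*/\alpha$, then $t\le\xi_\alpha$ and we may form the matrix (A-1). It is triangular by (1). Its diagonal entry $p^s-w(x^s;\boldsymbol c)$ is positive for $s<t$ by the definition of $\xi_\alpha$, and for $s=t$ because $p^t\ge w^*/\alpha$. As in the proof of Theorem 2, $t\le\rho\le N$. ■
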